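# Accelerated cross validation of the refitted LASSO for general designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two leave-one-out errors (LOOEs) of Obuchi and Kabashima: that of the LASSO, and that of its least-squares refit. Their single-fit formula works for the first error and fails for the second, whose efficient evaluation they left open. First, we give a closed single-fit formula for the second error and prove that it is accurate to order $N^{-1/4}$, up to logarithms, when the number of observations is proportional to the dimension $N$. Second, we show that $N^2\,\mathrm{polylog}\,N$ further operations give all leave-one-out active sets exactly, and both errors to superpolynomial precision. Finally, we verify the hypotheses for every penalty level whenever the rows of the design are independent, sub-Gaussian and anti-concentrated. The features may be non-Gaussian and dependent, and no ridge term is needed. The main theorem is proved for deterministic designs.

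## 1 Introduction

The LASSO [1] selects variables and shrinks them at the same time. It is common to keep the selection and undo the shrinkage by running least squares on the selected variables [2]. Either estimator needs a penalty level, and leave-one-out cross validation is a natural way to assess one. Its drawback is that it requires one fit per observation.

Obuchi and Kabashima [3] addressed this drawback with a perturbative cavity argument that keeps the active set fixed. Their formula reproduces the LOOE of the LASSO. For the refit, their replica calculation and simulations show that it is wrong at leading order. They traced the failure to roughly $\sqrt N$ unstable variables, which enter or leave the active set when an observation is deleted, and they asked for an efficient way to compute this second error.

The first formula is now called approximate leave-one-out [4, 5], and much has been proved about it. Auddy et al. [6] established consistency for the elastic net. Bellec [7] obtained the rate $N^{-1/2}$ for general strongly convex penalties. Lin et al. [8] obtained this rate, up to logarithms, for block penalties with a ridge term, and bounded the number of unstable variables by $\sqrt N$ times logarithms. The last two works allow more general losses and noise than we do. All three assume Gaussian rows, and none treats the refit, which is discontinuous in the data. For the refit, Stein-type methods [9, 10] estimate a different quantity, the prediction error at the observed design points. Exact updates of the LASSO by homotopy are studied in [11, 12].

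Counting unstable variables does not suffice for the refit. Each contributes about $N^{-1/2}$ to a prediction, so one must identify almost all of them and control their interaction. We do this for deterministic designs, using only the randomness of the noise. This gives a corrected formula for the second LOOE and a fast way to recover every leave-one-out active set. It also gives the $\sqrt N$ and $N^{-1/2}$ bounds for the pure LASSO with non-Gaussian, dependent features.

Section 2 fixes the setting, and Section 3 presents the formulas and the two theorems. Sections 4 and 5 treat fixed and random designs, and Section 6 concludes. The lemmas are proved in the Appendix.

## 2 Problem setting

### 2.1 The LASSO and its refit

We observe $y=A\hat x+\xi$, where $A\in\mathbb R^{M\times N}$ has rows $a_\mu$ and columns $A_i$, and $\xi\sim\mathcal N(0,\sigma^2I)$. The numbers $\lambda,\sigma>0$ are fixed. Let
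$$x\in\arg\min_u\ \tfrac12\|y-Au\|^2+\lambda\|u\|_1,\qquad r=y-Ax,\qquad q=A^{\mathsf T}r,\qquad h=x+q .$$
We call $h$ the *effective field*. Optimality is equivalent to $x=\eta(h)$, where $\eta(t)=\operatorname{sgn}(t)(|t|-\lambda)_+$ acts coordinatewise. Define the active set, the margins and the near-threshold set by
$$S=\{i:|h_i|\ge\lambda\},\qquad m_i=\big||h_i|-\lambda\big|,\qquad T_\varepsilon=\{i:m_i\le\varepsilon\}.$$
The set $S=\{i:|q_i|=\lambda\}$ does not depend on the minimizer chosen. On the events used below, the minimizer is unique and no margin vanishes, so $S$ is its support. The *refit* is the least-squares solution on the columns in $S$.

### 2.2 Leave-one-out errors

The superscript $\backslash\mu$ refers to the *cavity system*, in which observation $\mu$ is deleted. Let $R^{(1)}_\mu=y_\mu-a_\mu\cdot x^{\backslash\mu}$. Let $R^{(2)}_\mu$ be the corresponding residual of the cavity refit, which uses the active set $S^{\backslash\mu}$. The two errors are
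$$\mathrm{LOOE}^{(j)}=\frac1{2M}\sum_\mu \big(R^{(j)}_\mu\big)^2,\qquad j=1,2 .$$

### 2.3 Conventions

Throughout, $N$ is large, $\ell=\log N$, and $C_0^{-1}\le M/N\le C_0$. Constants $c,C>0$ depend only on the fixed parameters. An event holds *with high probability* (w.h.p.) if it fails with probability at most $Ce^{-c\ell^2}$. This property survives polynomially many intersections. We write $X\lesssim Y$ if $X\le C\ell^{b}Y$ with an absolute exponent $b$, which we do not optimize. Unmarked norms are Euclidean or operator norms, and $D_S$ is the coordinate projection onto $S$.

## 3 Cavity formulas for the leave-one-out errors

### 3.1 Linear response

Fix $\mu$ and put $a=a_\mu$, $B=A^{\backslash\mu}$ and
$$H=B^{\mathsf T}B-I,\qquad F(h)=h+H\eta(h).$$
The equation $F(h)=B^{\mathsf T}y^{\backslash\mu}+f$ is the optimality condition of the cavity problem with the extra term $-f\cdot u$. We call $f$ an *external field*. The full and cavity solutions satisfy
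$$F(h^{\backslash\mu})=B^{\mathsf T}y^{\backslash\mu},\qquad F(h)=F(h^{\backslash\mu})+r_\mu a. \tag{1}$$
For a set $S$ define
$$J_S=I+HD_S,\qquad K_S=J_S^{-1}H,\qquad v(S)=J_S^{-1}a .$$
Let $\chi=(B_S^{\mathsf T}B_S)^{-1}$, and let $P_S$ project onto the orthogonal complement of the columns of $B_S$. Block inversion gives
$$v(S)_S=\chi a_S,\qquad (K_S)_{SS}=I-\chi,\qquad (K_S)_{S^cS^c}=B_{S^c}^{\mathsf T}P_SB_{S^c}-I. \tag{2}$$
We write $K$ and $v$ for the values at the active set of the full fit.

### 3.2 Simple formulas

Put $\tau_i=-1$ for $i\in S$ and $\tau_i=1$ otherwise. Define
$$g=\operatorname{sgn}(h)-K\operatorname{sgn}(x),\qquad \widehat U=S\,\triangle\,\{i:|h_i-r_\mu v_i|\ge\lambda\}.$$
Thus $\widehat U$ consists of the variables that linear response predicts to be unstable. The approximations are
$$\widehat R^{(1)}_\mu=r_\mu\,(1+a\cdot D_Sv), \tag{3}$$
$$\boxed{\ \widehat R^{(2)}_\mu=\widehat R^{(1)}_\mu-\lambda\operatorname{sgn}(x)\cdot v-\lambda\sum_{i\in\widehat U}\frac{g_i\,v_i}{\tau_i+K_{ii}}\ } \tag{4}$$
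and $\widehat{\mathrm{LOOE}}{}^{(j)}=(2M)^{-1}\sum_\mu(\widehat R^{(j)}_\mu)^2$. Formula (3) and the first two terms of (4) are the formulas of [3]. The sum over $\widehat U$ is the correction.

Let $J^{\rm f}$ and $K^{\rm f}$ be defined like $J_S$ and $K_S$, with $A$ in place of $B$. The *preprocessing* consists of one LASSO fit and the computation of $K^{\rm f}$ and $(J^{\rm f})^{-1}A^{\mathsf T}$. These matrices cost the single inversion already used in [3] and a bounded number of matrix products. With $w=(J^{\rm f})^{-1}a$, the Sherman–Morrison formula gives
$$v=\frac{w}{1-a\cdot D_Sw},\qquad K=K^{\rm f}-\frac{vv^{\mathsf T}}{1+a\cdot D_Sv}. \tag{5}$$
After preprocessing, (3) and (4) therefore cost $O(N)$ operations for each $\mu$.

### 3.3 Main results

For deterministic $A$ and $\hat x$ we use the following conditions. Here $\kappa,\delta>0$ are constants and $s=s(N)$ is an integer.

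* **(C1)** $\|A\|\le C_0$, and $\|A^{\backslash\mu}u\|\ge\kappa\|u\|$ for all $\mu$ and all $u$ with at most $s$ nonzero entries.
* **(C2)** W.h.p., $|S|\le s-\delta N$ and $\|r\|_\infty\le\ell$.
* **(C3)** W.h.p., for each $\mu$, at least one of $v(S)$ and $v(S^{\backslash\mu})$ has sup norm at most $\ell/\sqrt N$.

The event in (C2) and the first alternative in (C3) involve only quantities computed from the full fit.

**Theorem 1 (fixed design).** *Assume (C1) and (C2).*

*(a) W.h.p. the full and cavity fits are unique, and $\max_\mu|S\triangle S^{\backslash\mu}|\lesssim\sqrt N$.*

*Assume also (C3).*

*(b) W.h.p., for all $\mu$, $\ \|h-h^{\backslash\mu}\|_\infty+|\widehat R^{(1)}_\mu-R^{(1)}_\mu|\lesssim N^{-1/2}$.*

*(c) There is an event $\mathcal H$ of high probability such that*
$$\max_\mu\mathbb E\big[1_{\mathcal H}|\widehat R^{(2)}_\mu-R^{(2)}_\mu|\big]\lesssim N^{-1/4},\qquad \mathbb E\big[1_{\mathcal H}\max_\mu|\widehat R^{(2)}_\mu-R^{(2)}_\mu|\big]\lesssim1 .$$

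*(d) After preprocessing, the algorithm of Section 4.5 uses $\lesssim N^2$ arithmetic operations in total. W.h.p. it returns every $S^{\backslash\mu}$ exactly, and every $R^{(1)}_\mu$ and $R^{(2)}_\mu$ within $e^{-\ell^2}$.*

**Theorem 2 (random design).** *Let $\hat x$ be deterministic with $\|\hat x\|^2\le C_0N$. Let the rows be independent of each other and of $\xi$. Suppose that for all $\mu$, all unit vectors $u$ and all $t>0$,*
$$\mathbb E\exp\!\big(N(a_\mu\cdot u)^2/C_0\big)\le2,\qquad \mathbb P\big(\sqrt N|a_\mu\cdot u|\le t\big)\le C_0t. \tag{6}$$
*Fix any $\lambda,\sigma>0$. With probability tending to one, the conclusions of (a), (b) and (d) hold, all $|R^{(j)}_\mu|$ are at most $\ell$, and*
$$\big|\widehat{\mathrm{LOOE}}{}^{(1)}-\mathrm{LOOE}^{(1)}\big|\lesssim N^{-1/2},\qquad \big|\widehat{\mathrm{LOOE}}{}^{(2)}-\mathrm{LOOE}^{(2)}\big|\lesssim N^{-1/4}.$$

Condition (6) concerns only one-dimensional marginals. It covers Gaussian rows with any well-conditioned covariance of order $1/N$, and mixtures of such laws with uniform bounds. It also covers any sub-Gaussian vector plus an independent Gaussian perturbation, scaled by $N^{-1/2}$. The signal need not be sparse. The same type of anti-concentration is used in [13], together with a Poincaré inequality, to study the LASSO risk.

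## 4 Analysis for a fixed design

### 4.1 Outline of analysis

The central estimate, Lemma 4, bounds the density of an effective field near the threshold, conditionally on all other active or nearly active fields. From it we deduce that the near-threshold variables form small, weakly coupled groups. This gives the sup-norm bound and reduces every cavity problem to one common set of $\lesssim\sqrt N$ variables. A second use of Lemma 4 bounds the interactions that (4) neglects.

The first two lemmas hold for any matrix $B$ that satisfies the two norm bounds in (C1). For $\theta\in[0,1]^N$ put $J_\theta=I+H\operatorname{diag}\theta$ and $K_\theta=J_\theta^{-1}H$. Identifying sets with their indicators recovers $J_S$ and $K_S$. The identities below are those of principal pivoting [14].

**Lemma 1.** *Let $\theta,\theta'$ each have at most $s$ nonzero entries, and put $\Theta=\operatorname{diag}(\theta'-\theta)$. Then $\|J_\theta^{-1}\|+\|K_\theta\|\le C$, the matrix $K_\theta$ is symmetric, and*
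$$J_{\theta'}^{-1}=J_\theta^{-1}-K_\theta\Theta J_{\theta'}^{-1},\qquad (I+K_\theta\Theta)^{-1}=I-K_{\theta'}\Theta. \tag{7}$$
*For sets $S$ and $S'=S\triangle\{i\}$, the number $1+\Theta_{ii}(K_S)_{ii}$ lies in $[c,C]$. Row $i$ of $K_S$ equals this number times row $i$ of $K_{S'}$.*

For $0<\delta<\min(\lambda,1)$, call $h$ *$\delta$-regular* if at most $s-\delta N$ indices satisfy $|h_i|\ge\lambda-\delta$.

**Lemma 2.** *If $h$ is $\delta$-regular and $\|f\|\le N^{1/4}$, then $F(h')=F(h)+f$ has exactly one solution. It is $\delta/2$-regular, and $\|h'-h\|\le C\|f\|$.*

**Lemma 3.** *Under (C1) and (C2), after decreasing the constant $\delta$, the effective field of the full system is $\delta$-regular w.h.p.*

Call a system *admissible* if it is the full system, or a cavity system with a deterministic external field of norm at most $C\ell$. By (1) and Lemmas 2 and 3, after decreasing $\delta$ again, every admissible system has a unique $\delta$-regular solution w.h.p.

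In the next two lemmas, $h,S,m_i,T_\varepsilon$ belong to one admissible system. Let $\mathcal G$ be the set of its observation vectors for which $h$ is $\delta$-regular, no margin vanishes, and the inner product of the noise with each column is at most $\ell$ in absolute value. Vanishing margins form a null set (Appendix A.2), so $\mathcal G$ has high probability. Let $\mathcal G^+$ be the open unit neighborhood of $\mathcal G$. By Lemma 2, $h$ is $\delta/2$-regular on $\mathcal G^+$. Put
$$k=\lceil\ell^2\rceil,\qquad \zeta_j=h_j1\{|h_j|\ge\lambda-\delta/8\},\qquad W=\{z:||z|-\lambda|\le\delta/8\}.$$

**Lemma 4 (conditional density).** *There is $\Lambda=C\ell^3$ such that, for every index set $I$ with $|I|\le k$ and every measurable $\Phi\ge0$,*
$$\mathbb E\big[1_{\mathcal G}1\{h_I\in W^I\}\Phi(h_I,\zeta_{I^c})\big]\le\Lambda^{|I|}\,\mathbb E\Big[1_{\mathcal G^+}\int_{W^I}\Phi(z,\zeta_{I^c})\,dz\Big].$$
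*For the full system, $\Phi$ may also depend on one residual $r_\mu$.*

From here on, $F$, $J_S$ and $K_S$ refer to $B=A^{\backslash\mu}$ unless stated otherwise.

**Lemma 5.** *Fix $\varepsilon\in[1/N,\delta/8]$ and a vector $d$ with $\|d\|\le C$. W.h.p. the following hold.*

*(i) $|T_\varepsilon|\lesssim\varepsilon N$.*

*(ii) Every index lies in a set $Z$ with $|Z|\le k$ and $\|(K_S)_{Z,\,T_\varepsilon\setminus Z}\|_F^2\lesssim\varepsilon$.*

*(iii) Along the path $F(h(t))=F(h)+td$, $0\le t\le t_0:=\ell^{-11}N^{-1/2}$, fewer than $k$ variables attain margin zero.*

### 4.2 Number and displacement of unstable variables

Apply Lemma 5(iii) to the cavity systems with external fields $td$, where $t$ runs over a grid of spacing $t_0$. For deterministic $d$ and $0<b\le\ell$, this shows that w.h.p.
$$\#\big\{j:\ j\text{ attains margin zero for some external field }td,\ |t|\le b\big\}\lesssim1+b\sqrt N. \tag{8}$$
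By (1), the external fields $ta$, with $t$ between $0$ and $r_\mu$, give a path joining $h^{\backslash\mu}$ to $h$. Taking $d=a$ and $b=\ell$ in (8) proves (a).

Now assume (C3). Let $h^0$ be an endpoint of this path whose active set $S^0$ satisfies $\|v(S^0)\|_\infty\le\ell/\sqrt N$. Lemma 5(ii) holds w.h.p. at both endpoints, hence at $h^0$. Let $S'$ be the active set at any point of the path, and put $\Theta=D_{S'}-D_{S^0}$. By (7), $v(S')=(I-K_{S'}\Theta)v(S^0)$. Together with (8), this gives
$$\|\Theta v(S')\|\le C\|\Theta v(S^0)\|\lesssim N^{-1/4}.$$

Suppose that this point is within sup distance $\varepsilon$ of $h^0$. Then $\Theta$ is supported on the set $T_\varepsilon$ of $h^0$. Given $i$, choose $Z\ni i$ by Lemma 5(ii). The rows in $Z$ of the first identity in (7) give
$$\big(I+(K_{S^0})_{ZZ}\Theta_{ZZ}\big)v(S')_Z=v(S^0)_Z-(K_{S^0})_{Z,\,T_\varepsilon\setminus Z}\big(\Theta v(S')\big)_{T_\varepsilon\setminus Z}.$$
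The matrix on the left has a bounded inverse, by the second identity in (7) applied with $\Theta D_Z$. Hence, for an absolute exponent $b_0$ that does not depend on $\varepsilon$,
$$\|v(S')\|_\infty\le C\ell^{b_0}\big(N^{-1/2}+\varepsilon^{1/2}N^{-1/4}\big).$$

For the rest of Section 4, fix
$$\varepsilon=\ell^{2b_0+4}N^{-1/2}.$$
The last bound becomes $\|v(S')\|_\infty\le C\varepsilon/\ell^2$. The path is Lipschitz by Lemma 2, and its derivative is $v(S')$ almost everywhere. Its parameter interval has length at most $\ell$. Before first reaching sup distance $\varepsilon$ from $h^0$, it can therefore move by at most $C\varepsilon/\ell<\varepsilon$. So it never reaches that distance.

Write $p=h^{\backslash\mu}-h$, and let $T$ be the set $T_\varepsilon$ of the full system. We have shown that w.h.p., for all $\mu$,
$$\|p\|_\infty,\ \|v\|_\infty,\ \|r_\mu v\|_\infty,\ \|v(S^{\backslash\mu})\|_\infty\le\varepsilon,\qquad |T|\lesssim\sqrt N. \tag{9}$$
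In particular, both $U=S\triangle S^{\backslash\mu}$ and $\widehat U$ are contained in $T$.

### 4.3 Exact expressions for the two residuals

Define two vectors supported on $U$:
$$n=\eta(h+p)-\eta(h)-D_Sp,\qquad \omega=(D_{S^{\backslash\mu}}-D_S)\,v(S^{\backslash\mu}).$$
Their entries are at most $\varepsilon$ in absolute value. By (1) and (7),
$$p=-r_\mu v-Kn,\qquad v(S^{\backslash\mu})=v-K\omega. \tag{10}$$
Since $x^{\backslash\mu}-x=D_Sp+n$ and $I-D_SK=J_S^{-\mathsf T}$, we obtain
$$R^{(1)}_\mu=\widehat R^{(1)}_\mu-v\cdot n. \tag{11}$$
Here $|v\cdot n|\le\varepsilon^2|T|\lesssim N^{-1/2}$, which completes the proof of (b).

On $S^{\backslash\mu}$, the cavity refit equals $x^{\backslash\mu}+\lambda(B_{S^{\backslash\mu}}^{\mathsf T}B_{S^{\backslash\mu}})^{-1}\operatorname{sgn}(x^{\backslash\mu})$. By (2), it follows that $R^{(2)}_\mu=R^{(1)}_\mu-\lambda\operatorname{sgn}(x^{\backslash\mu})\cdot v(S^{\backslash\mu})$. Because $\varepsilon<\lambda$, we have
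$$\operatorname{sgn}(x^{\backslash\mu})-\operatorname{sgn}(x)=(D_{S^{\backslash\mu}}-D_S)\operatorname{sgn}(h).$$
Combining these facts with (10) and the symmetry of $K$ yields
$$R^{(2)}_\mu=R^{(1)}_\mu-\lambda\operatorname{sgn}(x)\cdot v-\lambda\,g\cdot\omega. \tag{12}$$
Formula (4) replaces $\omega_i$ by $\widehat\omega_i=1\{i\in\widehat U\}\,v_i/(\tau_i+K_{ii})$.

### 4.4 Accuracy of the second formula

Let $\mathcal H$ be the part of the full-system set $\mathcal G$ on which the following hold for all $\mu$.

* The cavity solution is $\delta$-regular with nonzero margins, and (9) holds.
* For all $i$ and $|\beta|\le\varepsilon$, the external field $\beta He_i$ changes the cavity active set in $\lesssim1$ places.

Here $e_i$ is a coordinate vector. By (8) with $d=He_i$, the event $\mathcal H$ has high probability. Fix $\mu$.

**Step 1: the error at one variable.** Put
$$X_i=\sum_{j\ne i}K_{ij}\omega_j,\qquad Y_i=\sum_{j\ne i}K_{ij}n_j,\qquad t_i=\lambda\operatorname{sgn}(h_i)-h_i .$$
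For $i\in U$, (10) gives $(\tau_i+K_{ii})\omega_i=v_i-X_i$. Hence $|\omega_i-\widehat\omega_i|\le C|X_i|$ on $U\cap\widehat U$.

For $i\in T$, (10) also gives $p_i+K_{ii}n_i=-r_\mu v_i-Y_i$. Regard the left side as a function of $p_i\in[-\varepsilon,\varepsilon]$. It fixes $t_i$, the displacement at which $i$ changes status. Its slopes are $1$ and $1+\tau_iK_{ii}>0$. Thus $p_i-t_i$ has the sign of $-r_\mu v_i-Y_i-t_i$, and $i\in U\triangle\widehat U$ forces $|t_i+r_\mu v_i|\le|Y_i|$. On $\mathcal H$ we conclude that
$$|\omega_i-\widehat\omega_i|\le C\,1\{i\in T\}\Big(|X_i|+\varepsilon\,1\{|t_i+r_\mu v_i|\le|Y_i|\}\Big). \tag{13}$$

**Step 2: dependence on the variable's own field.** Let $y,\tilde y\in\mathcal H$ have the same $r_\mu$ and the same $\zeta_j$ for all $j\ne i$. Tildes mark quantities computed from $\tilde y$. Off the index $i$, the two fits have the same signed active set and the same set $T$. Moreover, $\eta(h_j+t)=\eta(\tilde h_j+t)$ for $j\ne i$ and $|t|\le\varepsilon$. Therefore
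$$F(\tilde h+p)-F(\tilde h)=F(h+p)-F(h)+\beta He_i$$
for some $|\beta|\le\varepsilon$. By (1), this says that $F(\tilde h+p)=F(\tilde h+\tilde p)+\beta He_i$.

Lemma 2 now gives $\|p-\tilde p\|\le C\varepsilon$. The active set of $\tilde h+p$ agrees with $S^{\backslash\mu}$ off $i$, so the definition of $\mathcal H$ gives $|S^{\backslash\mu}\triangle\tilde S^{\backslash\mu}|\lesssim1$. By (7) and (9),
$$\|v(S^{\backslash\mu})-v(\tilde S^{\backslash\mu})\|\lesssim\varepsilon,\qquad\text{and hence}\qquad\|\omega-\tilde\omega\|\lesssim\varepsilon .$$
Also $|n_j-\tilde n_j|\le|p_j-\tilde p_j|$ for $j\ne i$. Off $i$, both $\omega-\tilde\omega$ and $n-\tilde n$ are supported on $\tilde T$. By Lemma 1, row $i$ of $K$ is a bounded multiple of row $i$ of $\tilde K$. With $\tilde\gamma_i=\|\tilde K_{i,\tilde T}\|$, we obtain
$$|X_i|+|Y_i|\lesssim|\tilde X_i|+|\tilde Y_i|+\varepsilon\tilde\gamma_i,\qquad |g_i|\le C(1+|\tilde g_i|). \tag{14}$$

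**Step 3: summation.** Let $g_i^*$ and $X_i^*$ be the suprema of $|g_i|$ and of $|X_i|+|Y_i|$ over all points of $\mathcal H$ with given $(r_\mu,(\zeta_j)_{j\ne i})$. An empty supremum is zero. These functions are semialgebraic, hence measurable, and they are bounded by $C\sqrt N$.

At any $\tilde y\in\mathcal H$, the bound $\|\tilde K\|\le C$ implies
$$\|\tilde g\|\le C\sqrt N,\qquad \|\tilde X\|+\|\tilde Y\|+\varepsilon\|\tilde\gamma\|\le C\varepsilon|\tilde T|^{1/2}\lesssim N^{-1/4}.$$
Use (14) and the Cauchy–Schwarz inequality on $\mathcal H$, and the crude bound on its complement. This gives
$$\mathbb E\Big[1_{\mathcal G^+}\sum_ig_i^*X_i^*\Big]\lesssim N^{1/4},\qquad \mathbb E\Big[1_{\mathcal G^+}\sum_ig_i^*\Big]\lesssim N. \tag{15}$$

Given $(\zeta_j)_{j\neq i}$, the number $v_i$ has at most two possible values. The last indicator in (13) thus confines $h_i$ to a set of length at most $8X_i^*$, and the first confines it to a set of length $4\varepsilon$. Lemma 4 with $I=\{i\}$ yields
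$$\mathbb E\big[1_{\mathcal H}|g\cdot(\omega-\widehat\omega)|\big]\le C\Lambda\varepsilon\,\mathbb E\Big[1_{\mathcal G^+}\sum_ig_i^*X_i^*\Big]\lesssim N^{-1/4}.$$
With (11) and (12), this proves the first bound in (c).

For the second bound, note that $|g\cdot(\omega-\widehat\omega)|\le C\varepsilon\sum_{i\in T}|g_i|$ on $\mathcal H$. By (5) and (9), changing $\mu$ changes $g_i$ by at most $C\varepsilon\sqrt N\lesssim1$. Since $\varepsilon|T|\lesssim1$, it suffices to bound this sum for one value of $\mu$. Lemma 4 and (15) give $\mathbb E[1_{\mathcal H}\,\varepsilon\sum_{i\in T}|g_i|]\lesssim\varepsilon^2N\lesssim1$. This proves (c).

### 4.5 Exact active sets

The set $T$ is known from the full fit and is the same for all $\mu$. Working on $T$, put
$$Q=I+\operatorname{diag}(\tau)K_{TT},\qquad b_i=\tau_i(t_i+r_\mu v_i).$$
Let $\Pi$ be the projection onto the orthant $\{z:\operatorname{sgn}(h_i)z_i\ge0\text{ for all }i\in T\}$. The definition of $n$ and (10) give
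$$n=\Pi\big(\operatorname{diag}(\tau)(p-t)\big)=\Pi\big(n-(Qn+b)\big).$$
Equivalently, $n$ is a fixed point of the projected iteration [14]
$$z\longmapsto\Pi\big(z-\ell^{-1}(Qz+b)\big). \tag{16}$$

Split $T$ into $T\cap S$ and $T\setminus S$. By (2), the diagonal blocks of $Q$ are $\chi_{T\cap S,T\cap S}$ and $B_{T\setminus S}^{\mathsf T}P_SB_{T\setminus S}$. Both are at least $cI$ by (C1). The off-diagonal blocks are negative transposes of each other. Hence $z\cdot Qz\ge c\|z\|^2$. Since $\|Q\|\le C$, the map (16) contracts by a factor $1-c/\ell$. For each $\mu$, the algorithm does the following.

1. Run $\lceil\ell^4\rceil$ steps of (16) from zero. This gives $n$, and through (10) also $h^{\backslash\mu}_T$, within $Ce^{-c\ell^3}$.
2. Read off $U$ and $S^{\backslash\mu}=S\triangle U$. By Lemma 4, w.h.p. all cavity margins exceed $e^{-\ell^2}$, so this step is exact.
3. Solve $Q_{UU}\omega_U=(\tau_iv_i)_{i\in U}$, which follows from (10), by the same iteration without $\Pi$.
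4. Evaluate (11) and (12).

By (5), the cost for each $\mu$ is $O(N+\ell^4|T|^2)\lesssim N$. This proves (d) and completes the proof of Theorem 1. ∎

## 5 Random design matrices

We prove Theorem 2 by verifying (C1)–(C3) conditionally on $A$. The main point is that $|S|/M$ stays away from one for every $\lambda$. For Gaussian designs, results of this kind appear in [15, 16].

We use the following facts from [17]. The residual $r(y)$ is the projection of $y$ onto $\{z:\|A^{\mathsf T}z\|_\infty\le\lambda\}$. For almost every $y$, its derivative is the orthogonal projection onto $\ker A_S^{\mathsf T}$. Write $\mathcal D=M-\operatorname{rank}A_S$ for its divergence.

### 5.1 Singular values and residuals

The first part of (6) gives $\mathbb E\exp(N\|Au\|^2/C_0)\le2^M$ for unit $u$. A union bound over a net shows that $\|A\|\le C_1$ w.h.p., for a constant $C_1$.

The second part of (6) gives $\mathbb E\exp(-M(a_\nu\cdot u)^2/t^2)\le Ct$. Hence $\mathbb P(\|A^{\backslash\mu}u\|\le t)\le e^M(Ct)^{M-1}$. The $s$-sparse unit vectors have a net of mesh $t/(2C_1)$ with at most $2^N(C/t)^s$ points. For fixed $\beta\in(0,1)$ and $s=\lfloor(1-\beta)M\rfloor$, a union bound with $t$ a small constant proves (C1) w.h.p., with $\kappa$ depending on $\beta$.

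Take $x^{\backslash\mu}$ to be the minimizer of least norm. Comparison with zero gives $\|x^{\backslash\mu}\|_1\le\|y^{\backslash\mu}\|^2/(2\lambda)$ and $\|A^{\backslash\mu}x^{\backslash\mu}\|\le2\|y^{\backslash\mu}\|$. Outside its $\lfloor M/2\rfloor$ largest entries, $x^{\backslash\mu}$ has norm at most $C\|x^{\backslash\mu}\|_1/\sqrt N$. On the event $\mathcal A_\mu$ that $A^{\backslash\mu}$ obeys the two bounds above with $\beta=1/2$, we therefore have
$$\|x^{\backslash\mu}\|\le C\big(\|y^{\backslash\mu}\|+\|y^{\backslash\mu}\|^2/\sqrt N\big).$$
Put $u_\mu=a_\mu\cdot(x^{\backslash\mu}-\hat x)$, so that $R^{(1)}_\mu=\xi_\mu-u_\mu$. Independence and (6) give $\mathbb E[1_{\mathcal A_\mu}u_\mu^4]\le C$, and $|R^{(1)}_\mu|\le\ell$ w.h.p.

As a function of $\xi_\mu$, the residual $r_\mu$ is nondecreasing and 1-Lipschitz. It vanishes at $\xi_\mu=u_\mu$, because $x^{\backslash\mu}$ then solves the full problem. In particular, $|r_\mu|\le|R^{(1)}_\mu|$.

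### 5.2 Size of the active set

Fix $\gamma>0$. By Markov's inequality, with probability at least $1-\gamma-o(1)$ the matrix $A$ satisfies $\|A\|\le C_1$ and $\sum_\mu\mathbb E_\xi u_\mu^4\le CN/\gamma$. Condition on such an $A$. Constants may now depend on $\gamma$.

Since $\lambda^2|S|\le C_1^2\|r\|^2$, there is $c_0>0$ such that $\|r\|\le2c_0\sqrt N$ implies $|S|\le M/2$. If $\mathbb E\|r\|\le c_0\sqrt N$, Gaussian concentration gives $|S|\le M/2$ w.h.p.

Suppose instead that $\mathbb E\|r\|>c_0\sqrt N$. When $|\xi_\mu|+|u_\mu|\le L$,
$$r_\mu^2\le L\int_{-L}^L\frac{\partial r_\mu}{\partial\xi_\mu}\,d\xi_\mu\le C_L\,\mathbb E_{\xi_\mu}\frac{\partial r_\mu}{\partial\xi_\mu}.$$
Otherwise $r_\mu^2\le(|\xi_\mu|+|u_\mu|)^4/L^2$. Summing over $\mu$ gives $c_0^2N\le C_L\mathbb E\mathcal D+CN/L^2$. For a large constant $L$, this yields $\mathbb E\mathcal D\ge c_1N$.

Gaussian integration by parts gives $\mathbb E\,\xi\cdot r=\sigma^2\mathbb E\mathcal D$. The function $\xi\cdot r$ has quadratic growth and is $C\sqrt N$-Lipschitz on the ball $\|\xi\|\le2\sigma\sqrt M$, whose complement has exponentially small probability. Hence $\xi\cdot r\ge\sigma^2c_1N/2$ w.h.p.

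For $0<t<1/2$, the map $y\mapsto y-tr(y)$ is injective, with Jacobian $(1-t)^{\mathcal D}\ge e^{-2t\mathcal D}$. A change of variables gives
$$\mathbb E\exp\Big(-2t\mathcal D+\frac{t\,\xi\cdot r}{\sigma^2}-\frac{t^2\|r\|^2}{2\sigma^2}\Big)\le1 .$$
The exponent therefore exceeds $t^2N$ with probability at most $e^{-t^2N}$. Since $\|r\|^2\le\|y\|^2\le CN$ w.h.p., a small constant $t$ gives $\mathcal D\ge c_1N/8$ w.h.p.

In both cases, $\operatorname{rank}A_S\le(1-2\beta)M$ w.h.p., for some $\beta=\beta(\gamma)>0$. Impose (C1) with $s=\lfloor(1-\beta)M\rfloor$. Any $s$ columns are then independent, so $|S|=\operatorname{rank}A_S$. This is the bound on $|S|$ in (C2).

### 5.3 Completion of the proof

Suppose that $A^{\backslash\mu}$ obeys (C1), that $|S^{\backslash\mu}|\le s$, and that $\|y^{\backslash\mu}\|\le C\sqrt N$. The rows of $J_{S^{\backslash\mu}}^{-1}$ then have bounded norm, and the cavity refit has norm at most $C\sqrt N$. Both are independent of $a_\mu$. By (6), conditionally on such cavity data, w.h.p.
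$$\|v(S^{\backslash\mu})\|_\infty\le\ell/\sqrt N,\qquad |R^{(2)}_\mu|\le\ell .$$

By Markov's inequality, an event of high joint probability has high conditional probability for all $A$ outside a set of probability $o(1)$. Thus (C1) and (C2) hold on a set of designs of probability at least $1-\gamma-o(1)$. There, Theorem 1(a) gives $|S^{\backslash\mu}|\le s$ w.h.p. After removing another set of designs of probability $o(1)$, we also have (C3), and $|R^{(j)}_\mu|\le\ell$ w.h.p.

Now apply Theorem 1, use Markov's inequality on the two bounds in (c), and note that
$$|\widehat R^2-R^2|\le|\widehat R-R|\big(|\widehat R-R|+2\ell\big).$$
This gives all the claims with probability at least $1-\gamma-o(1)$. The constants depend on $\gamma$, but the exponents of $\ell$ do not, so one more factor $\ell$ absorbs the constants. Since $\gamma$ is arbitrary, Theorem 2 follows. ∎

## 6 Conclusion

Both LOOEs of [3] can be obtained from one LASSO fit. For the refit, the missing term is the sum over $\widehat U$ in (4). When more precision is needed, one set of about $\sqrt N$ variables determines all leave-one-out active sets, at an additional cost nearly linear in the size of the data. Neither statement needs Gaussian or independent features.

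The proofs use Gaussian noise and a fixed $\lambda$. The guarantees are asymptotic, with large logarithmic factors, and we do not claim that the exponent $1/4$ is optimal for (4).

## Appendix A. Proofs of the lemmas

### A.1 Proofs of Lemmas 1 and 2

Suppose $J_\theta p=f$, and put $u=(\operatorname{diag}\theta)p$. Then $(p-u)+B^{\mathsf T}Bu=f$ and $(p-u)\cdot u\ge0$. Hence $\kappa^2\|u\|^2\le f\cdot u$, and so $\|p\|\le C\|f\|$.

The identity $J_\theta H=HJ_\theta^{\mathsf T}$ gives the symmetry of $K_\theta$. Both parts of (7) follow from $I+K_\theta\Theta=J_\theta^{-1}J_{\theta'}$. For a single change, (7) gives the relation between the rows. It also shows that $1+\Theta_{ii}(K_S)_{ii}$ and its reciprocal are bounded. This number equals $\det J_{S'}/\det J_S$, a ratio of Gram determinants, so it is positive. This proves Lemma 1.

For Lemma 2, let $E=\{i:|h_i|\ge\lambda-\delta\}$. For any vector $d$, apply the sparse lower bound to its entries in $E$ together with its $\lfloor\delta N\rfloor$ largest other entries. This gives
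$$\|d\|\le C\big(\|Bd\|+N^{-1/2}\|d_{E^c}\|_1\big). \tag{17}$$
Solutions $h'$ correspond to minimizers $\eta(h')$ of $\frac12\|Bu\|^2-(F(h)+f)\cdot u+\lambda\|u\|_1$. Moving from $\eta(h)$ to $\eta(h)+d$ raises this function by at least
$$\tfrac12\|Bd\|^2+\delta\|d_{E^c}\|_1-\|f\|\|d\|\ \ge\ \tfrac12\|Bd\|^2-C\|f\|\|Bd\|+\tfrac\delta2\|d_{E^c}\|_1 .$$
By (17) the function is coercive. Any minimizer has $\|Bd\|\le C\|f\|$ and $\|d_{E^c}\|_1\le C\|f\|^2$. Hence $\|d\|\le C\|f\|$, and $h'-h=f-Hd$ obeys the same bound. At most $C\sqrt N$ coordinates move by $\delta/2$ or more, which gives regularity.

Two minimizers share $Bu$, hence the subgradient and the active set. The active columns are independent, so the minimizers coincide. ∎

### A.2 Null sets and proof of Lemma 3

Consider a system with design $B$ and a fixed external field. For a given signed active set with $|S|<s$, the field $h_j$ is affine in $y$, with gradient $BJ_S^{-\mathsf T}e_j$. For $j\in S$, this gradient has inner product one with $B_j$. For $j\notin S$, it equals $P_SB_j\ne0$. So the points with $|S|<s$ and a vanishing margin lie in finitely many hyperplanes. At the other points with $|S|<s$, the residual is locally affine with derivative $P_S$.

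For Lemma 3, take $B=A$ and fix an index set $I$ of size $k'=\lceil\delta N/2\rceil$. Consider the event that $|S|\le s-\delta N$ and all variables in $I$ are inactive with margins at most $\delta'$.

On an affine fiber $y+A_Iz$, the map $z\mapsto q_I$ is injective on this event. Indeed, $r$ is a projection of $y$, so $\|r-r'\|^2\le(q_I-q_I')\cdot(z-z')$. Equal values of $q_I$ thus give equal residuals and equal active sets. Then $A_I(z-z')$ lies in the span of $A_S$, and (C1) forces $z=z'$.

The derivative of this map is $A_I^{\mathsf T}P_SA_I\succeq\kappa^2I$. By the area formula, the event has measure at most $(2\delta'/\kappa^2)^{k'}$ in almost every fiber. The conditional density of $z$ is at most $C^{k'}$. A union bound over $I$ gives probability at most $2^N(C\delta')^{k'}\le e^{-N}$ for a small constant $\delta'$. Hence $h$ is $\min(\delta',\delta/2)$-regular w.h.p. ∎

### A.3 Proof of Lemma 4

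We construct maps that translate $h_i$ and preserve all $\zeta_j$ with $j\ne i$. For an inactive variable, the first-order cost of such a map may be large, so we choose the direction in which it is favorable. The use of two opposite deformations is borrowed from proofs of Mermin–Wagner theorems [18, 19].

Write $B$ for the design of the system, $y$ and $\xi$ for its observations and noise, and $q=B^{\mathsf T}r+f$. First take $I=\{i\}$. By symmetry, assume $|h_i-\lambda|\le\delta/8$. We work on $\mathcal G^+$, discard the null set of Appendix A.2, and fix $0<t\le\ell^{-3}$.

**Active variable.** The map $y\mapsto y+tB_i$ increases $x_i$ by $t$ and leaves $r$ and the other coefficients unchanged. Since $|B_i\cdot\xi|\le C\ell$, it multiplies the Gaussian density by at least a constant.

**Inactive variable.** Choose a smooth $\psi:\mathbb R\to[0,1]$ that equals one for $|z|\ge\lambda-\delta/4$ and zero for $|z|\le\lambda-\delta/2$. Put
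$$\theta_j=\psi(q_j),\qquad u=J_\theta^{-\mathsf T}e_i,\qquad V=Bu .$$
By regularity, Lemma 1 applies to $\theta$. Thus $V$ is a bounded function of $r$, and it is $C$-Lipschitz by (7). Row $j$ of $J_\theta^{\mathsf T}u=e_i$ shows that
$$B_j\cdot V=1\{j=i\}\qquad\text{whenever }\theta_j=1. \tag{18}$$
This includes all $j\in S\cup\{i\}$. Differentiating with respect to $y$ gives
$$\nabla V=-BJ_\theta^{-\mathsf T}\operatorname{diag}\big((Hu)_j\,\psi'(q_j)\big)B^{\mathsf T}P_S,\qquad \|\nabla V\|_F\le C\|Hu\|\le C .$$

Let $\varphi$ be the density of $y$, and put $\Xi=\operatorname{tr}\nabla V-\xi\cdot V/\sigma^2$. For $|z|\le\ell^{-3}$, the power series of the log determinant gives
$$\frac{\varphi(y+zV)}{\varphi(y)}\det(I+z\nabla V)\ge\exp(z\Xi-Cz^2). \tag{19}$$
With $m=m_i=\lambda-q_i$, we use the map
$$y\longmapsto\begin{cases}y-tV,&\Xi\le0,\\ y+tV,&\Xi>0,\ t\le m,\\ y+mV+(t-m)B_i,&\Xi>0,\ t>m.\end{cases}$$

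By (18), every $q_j$ with $j\ne i$ and $|q_j|\ge\lambda-\delta/4$ is preserved. The remaining $q_j$ with $j\neq i$ move by at most $Ct$. In the first two cases, the new solution therefore has the same $x$ and the residual $r\mp tV$. In the third, it has coefficients $x+(t-m)e_i$ and residual $r+mV$. So $h_i$ changes by $-t$, $t$ and $t$ respectively, and each $\zeta_j$ with $j\ne i$ is preserved.

Each of the three pieces is injective. The image determines the new coefficients and the new residual, and in the third case it determines $m$. Moreover, $r\mapsto r+zV(r)$ is injective for small $z$.

On the first two pieces, (19) bounds the density ratio times the Jacobian from below by a constant. On the third piece, the derivative is
$$I+m\nabla V-(V-B_i)(P_SB_i)^{\mathsf T}.$$
By (18), $(P_SB_i)^{\mathsf T}\nabla V=0$ and $(P_SB_i)\cdot V=1$. The determinant is therefore
$$\|P_SB_i\|^2\det(I+m\nabla V)\ge\kappa^2\det(I+m\nabla V).$$
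The final shift by $(t-m)B_i$ costs at most a constant factor in density. So the same lower bound holds on this piece.

**Preserving a residual.** For the full system, define $V$ using the enlarged design $[A,\ e_\mu]$, with $\theta=1$ on the extra column. Lemma 1 remains valid, because for $s$-sparse $u$,
$$\|Au+ze_\mu\|^2=\|A^{\backslash\mu}u\|^2+(a_\mu\cdot u+z)^2\ge c(\|u\|^2+z^2).$$
Then (18) gives $V_\mu=0$, and every map above preserves $r_\mu$.

**Integration.** Extend $\Phi$ by zero outside $W$ in its first argument. On each piece, a change of variables bounds the integral of $\Phi(h_i,\zeta_{I^c})$ by $C$ times the integral of $\Phi(h_i\pm t,\zeta_{I^c})$ over the image. The image of a set lies in its $C\ell^{-3}$-neighborhood. Summing over the pieces and averaging over $t\in(0,\ell^{-3}]$ proves the inequality for one index.

For general $I$, apply this bound to one index at a time. An index that has been integrated out no longer appears in the integrand. The total enlargement of $\mathcal G$ is at most $Ck\ell^{-3}<1$. ∎

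### A.4 Proof of Lemma 5

**(i)** Lemma 4 gives $\mathbb E\big[1_{\mathcal G}\binom{|T_\varepsilon|}{k}\big]\le(4\Lambda\varepsilon N)^k/k!$. By Markov's inequality, the part of $\mathcal G$ on which $|T_\varepsilon|\ge\max(2k,16\Lambda\varepsilon N)$ has probability at most $2^{-k}$.

**Tree weights.** For (ii) and (iii) we must handle the dependence of $K_S$ on the variables being integrated. Add an index $0$ that is never active, and replace $H$ by $\begin{pmatrix}0&d^{\mathsf T}\\ d&H\end{pmatrix}$. The resulting matrix $K_S$ is symmetric and bounded, and it obeys (7). It extends the old matrix by $(K_S)_{j0}=(J_S^{-1}d)_j$.

Fix a root $o\in\{0,\dots,N\}$. For a set $I$ of $k$ variables not containing $o$, let $\mathcal T_S(I)$ be the maximum of $\prod_{\{i,j\}}|(K_S)_{ij}|$ over spanning trees on $I\cup\{o\}$, the product running over edges. We claim that, for sets $S,S'$ of size at most $s$,
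$$\mathcal T_{S'}(I)\le(Ck)^k\,\mathcal T_S(I)\qquad\text{if }S\triangle S'\subset I. \tag{20}$$

Let $L,L'$ be the restrictions of $K_S,K_{S'}$ to $I\cup\{o\}$. By (7), $L'=L-L\Theta L'$. For any coordinate projection $D$, taking commutators gives
$$[D,L']=(I-L'\Theta)\,[D,L]\,(I-\Theta L').$$
So across any cut, the largest entry of $L'$ is at most $Ck$ times that of $L$, in absolute value. Consequently, no edge with $|L'_{ij}|>Ckt$ joins two components of the graph $\{|L_{ij}|>t\}$.

If that graph has $\nu$ components, a spanning tree has at most $k+1-\nu$ edges with $|L'_{ij}|>Ckt$. The maximal tree for $L$ built by Kruskal's algorithm has exactly $k+1-\nu$ edges with $|L_{ij}|>t$. This holds for all $t\ge0$, so the sorted edge weights compare within a factor $Ck$. This proves (20).

A rooted tree can be grown one vertex at a time, with $l$ choices of parent for the $l$-th vertex. The rows of $K_S$ have bounded Euclidean norm. Hence
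$$\sum_I\mathcal T_S(I)^2\le k!\,C^k,\qquad \sum_I\mathcal T_S(I)\le k!\,(C\sqrt N)^k. \tag{21}$$
On the right side of Lemma 4, the active set determined by $(z,\zeta_{I^c})$ differs from the actual active set only inside $I$. We may therefore use (20) and then sum over $I$ by (21).

**(ii)** Take the given index as the root. Suppose that every $Z\ni o$ with $|Z|\le k$ has $\|(K_S)_{Z,T_\varepsilon\setminus Z}\|_F^2>\Gamma\varepsilon$. Grow a tree from $o$ by $k$ vertices of $T_\varepsilon$, and sum the product of squared edge weights over all choices of vertices and parents. This gives
$$(\Gamma\varepsilon)^k\le(k!)^2\sum_{I\subset T_\varepsilon}\mathcal T_S(I)^2 .$$
By Lemma 4, (20) and (21), the expectation of the right side on $\mathcal G$ is at most
$$(k!)^2(4\Lambda\varepsilon)^k(Ck)^{2k}k!\,C^k\le(C'\Lambda k^5\varepsilon)^k .$$
Take $\Gamma=2C'\Lambda k^5$. For each root, the supposition then has probability at most $2^{-k}$ on $\mathcal G$.

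**(iii)** Take the root $j_0=0$. Suppose that $j_1,\dots,j_k$ are the first $k$ variables to attain margin zero, in this order, with ties broken arbitrarily. Let $t$ be the time at which $j_l$ first does so. As in (10),
$$p:=h(t)-h=tJ_S^{-1}d-K_Sn,\qquad n=\eta(h+p)-\eta(h)-D_Sp .$$
The vector $n$ is supported on $\{j_1,\dots,j_{l-1}\}$, and $\|n\|\le\|p\|\le Ct_0$ by Lemma 2. Therefore the initial margins satisfy
$$m_{j_l}\le Ct_0\sqrt k\,\max_{0\le l'<l}|(K_S)_{j_lj_{l'}}|,\qquad l=1,\dots,k .$$

Fix $I=\{j_1,\dots,j_k\}$, its ordering, and the active set. These inequalities confine $h_I$ to a set of measure at most $(Ct_0\sqrt k)^k\mathcal T_S(I)$. There are $k!$ orderings and $2^k$ choices of $S\cap I$. By Lemma 4, (20) and (21), the probability on $\mathcal G$ is at most
$$\big(C\Lambda t_0k^{7/2}\sqrt N\big)^k\le(C/\ell)^k .\qquad∎$$
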